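# Fundamental limits on the region of attraction for the symmetric low-rank matrix factorization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow with $r$ columns recovers a target of rank $r^\star$ exactly when its initial condition is well-aligned with the target. The distance from the initial condition to the misaligned set, which we call the margin, controls both its robustness and its transient. We ask how much a different algorithm can enlarge this margin. For every continuous algorithm that commutes with sign changes of the columns, we prove that the margin of a standard Gaussian initialization is stochastically dominated by $\sqrt{\pi/2}\,\sum_{i=r^\star}^{r}E_i/\sqrt i$, where the $E_i$ are independent standard exponential variables. The bound does not depend on the ambient dimension or on the target. It implies that gradient flow is optimal up to a universal constant at every quantile below the median, for all $r\ge r^\star$. At high confidence, the possible gain is at most a factor of $\sqrt{\pi/2}$. We construct iterations that approach this gain, so the constant is sharp. The proof combines a Borsuk–Ulam argument with a cascade of first-order differential inequalities.

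## I. Introduction

Low-rank matrix factorization is one of the few non-convex learning problems whose gradient dynamics are understood globally. Mohammadi, Tinati, Tu, Soltanolkotabi, and Jovanović [1] showed that gradient flow for the symmetric problem recovers the target if and only if the signal component of the initial condition has full row rank. They also showed that the signal converges exponentially, while excess parameters may decay only as $1/t$.

The second conclusion depends on the algorithm. Slow convergence persists for gradient descent in matrix sensing [2], but preconditioning [3] and adaptive stepsizes [4] remove it. It is natural to ask whether a better algorithm can also shrink the set of bad initial conditions.

Since this set has measure zero for gradient flow, the relevant quantity is its distance from a random initialization. That distance is the smallest singular value of an $r^\star\times r$ Gaussian matrix, which is of order $\sqrt r-\sqrt{r^\star-1}$ [5]–[7]. The same quantity enters convergence guarantees for matrix sensing [8]. Under exact parameterization it is of order $1/\sqrt r$, so a typical initialization is close to a bad one.

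Topological obstructions to global stabilization are classical [9], [10], and the topology of the complement of a region of attraction is studied in [11]. These results do not say how close that complement is to a typical point. The closest quantitative result is Gromov's waist inequality [12], [13]. In the form given by Akopyan and Karasev [14, Theorem 4.2], it states that the neighborhoods of the zero set of an odd continuous map into $\mathbb R^k$ have at least the Gaussian measure of those of a subspace of codimension $k$. This is sharp for our problem when $r^\star=1$. In general, the bad set of gradient flow has codimension $k=r-r^\star+1$, and no comparison with a subspace can bound the typical distance below order $\sqrt k$. This is too large by a factor of order $\sqrt{r/k}$.

In this letter, we prove a waist-type inequality with the correct dependence on both ranks. It shows that no continuous algorithm that respects the sign symmetry of the columns can improve on the scale $\sqrt r-\sqrt{r^\star-1}$, even with full knowledge of the target. We also show that gradient flow is not exactly optimal, and we determine the largest factor by which it can be improved at high confidence.

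Several ingredients come from earlier work. Borsuk–Ulam arguments are combined with random slices in [15]. The Gaussian rotation that we use is due to Maurey and Pisier [16]. For $k=1$, the factor $\sqrt r$ is analogous to the square-root lower bound on the area of a set that blocks every noncontractible loop of a torus [17]. Our main new step is to minimize the distance to the bad set over one randomly chosen column at a time, which reduces a problem of codimension $k$ to a cascade of $k$ scalar inequalities.

Section II defines the class of algorithms and their margin. Section III examines the margin of gradient flow and identifies a topological obstruction. Section IV presents our main results, Section V evaluates them on an example, and Section VI lists open questions. Longer proofs are in the appendices.

## II. Problem formulation

For a symmetric matrix $M\in\mathbb R^{n\times n}$, the gradient flow of $\frac14\|XX^T-M\|_F^2$ over $X\in\mathbb R^{n\times r}$ is
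$$
\dot X=(M-XX^T)X. \tag{1}
$$
Let the diagonal matrix $\Lambda_1$ contain the positive eigenvalues $\lambda_1\ge\dots\ge\lambda_{r^\star}$ of $M$, where $1\le r^\star\le r$. Let $V=[\,V_1\ V_2\,]$ be an orthogonal matrix of eigenvectors, with $V_1$ corresponding to $\Lambda_1$. The optimal solutions are the factors of $M_+:=V_1\Lambda_1V_1^T$. We write
$$
Z:=V^TX,\qquad Z_i:=V_i^TX,\qquad k:=r-r^\star+1,\qquad \Delta:=\sqrt r-\sqrt{r^\star-1}.
$$
Note that $k/(2\sqrt r)\le\Delta\le k/\sqrt r$. For an $r^\star\times r$ matrix, $\sigma_{\min}$ denotes the $r^\star$th singular value.

An *algorithm* is a family of continuous maps $\mathcal A_t:\mathbb R^{m\times r}\to\mathbb R^{n\times r}$, indexed by discrete or continuous time, such that
$$
\mathcal A_t(\Xi D)=\mathcal A_t(\Xi)D\quad\text{for all } D=\operatorname{diag}(\pm1,\dots,\pm1). \tag{2}
$$
Here $\Xi$ is the *seed* and $X(t)=\mathcal A_t(\Xi)$ is the iterate. Usually $m=n$ and $X(0)$ is a multiple of $\Xi$. Additional rows can hold random initial velocities or injected noise. The maps may depend on $M$ in any way.

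This class contains flow (1), gradient descent with any stepsize schedule, momentum methods, damped preconditioned methods, and Adam. Some symmetry assumption is needed, since for an optimal $X^\star$ the system $\dot X=X^\star-X$ converges from every point.

The *region of attraction* consists of the seeds that have a neighborhood on which $\mathcal A_t\mathcal A_t^T\to M_+$ uniformly. For an autonomous system whose set of optimal solutions is asymptotically stable, this is the usual notion. Its complement $\mathcal B$ is the *exceptional set*. It is closed and invariant under sign changes of the columns.

From now on, the random seed $\Xi$ has independent $N(0,1)$ entries. The *margin* and its quantiles are
$$
\rho:=\inf_{\Xi'\in\mathcal B}\|\Xi-\Xi'\|_F,\qquad q(\delta):=\inf\{\epsilon\ge0:\ \mathbb P(\rho\le\epsilon)\ge\delta\}.
$$
Thus $q(\delta)$ is the size of the perturbations of the seed that the algorithm tolerates with confidence $1-\delta$. Our goal is to determine how large it can be.

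## III. Exceptional sets

### A. The margin of gradient flow

Consider (1) with $X(0)=\Xi$. The equation $\dot Z_1=\Lambda_1Z_1-Z_1X^TX$ preserves the rank of $Z_1$. When this rank is $r^\star$, the results of [1] give locally uniform convergence to $M_+$. Hence
$$
\mathcal B_{\rm gf}=\{\Xi:\operatorname{rank}(V_1^T\Xi)<r^\star\},\qquad \rho_{\rm gf}=\sigma_{\min}(V_1^T\Xi).
$$
The margin also governs the transient. The formula for $(Z_1Z_1^T)^{-1}$ in [1, Theorem 2], together with the decay bound for its forcing term given there, yields
$$
\frac1{\sigma_{\min}^2(Z_1(t))}\le\frac1{\lambda_{r^\star}}+\frac{1+2t\|Z_2(0)\|_2^2}{\sigma_{\min}^2(Z_1(0))}\,\mathrm e^{-2\lambda_{r^\star}t}. \tag{3}
$$

Let $\mu_i:=\sqrt2\,\Gamma(\frac{i+1}2)/\Gamma(\frac i2)$ be the expected length of a standard Gaussian vector in $\mathbb R^i$. We have $\sqrt{2i/\pi}\le\mu_i\le\sqrt i$, the first inequality is strict for $i\ge2$, and $\mu_i/\sqrt i\to1$. The next proposition restates a known estimate.

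**Proposition 1.** *Let $c_{\rm gf}:=\frac1{k!}\prod_{i=r^\star}^r\mu_i$. For all $\epsilon>0$,*
$$
\mathbb P(\rho_{\rm gf}\le\epsilon)\le c_{\rm gf}\,\epsilon^k\le\tfrac12(\mathrm e\,\epsilon/\Delta)^k, \tag{4}
$$
*and $\epsilon^{-k}\,\mathbb P(\rho_{\rm gf}\le\epsilon)\to c_{\rm gf}$ as $\epsilon\to0$.*

*Proof:* The matrix $V_1^T\Xi$ is standard Gaussian. By [6] (see also [5]), the density of $\rho_{\rm gf}^2$ at $x>0$ lies between $Cx^{k/2-1}\mathrm e^{-r^\star x/2}$ and $Cx^{k/2-1}\mathrm e^{-x/2}$, where
$$
C=\frac{2^{k/2-1}\,\Gamma(\frac{r+1}2)}{\Gamma(\frac{r^\star}2)\,\Gamma(k)}=\frac k2\,c_{\rm gf}.
$$
Integration gives the first inequality and the limit. The second inequality follows from $\mu_i\le\sqrt r\le k/\Delta$ and $k!\ge2(k/\mathrm e)^k$. ∎

### B. A topological obstruction

Let $X,Y\in\mathbb R^{m\times r}$ have columns $x_j$ and $y_j$, and let $S\subseteq\{1,\dots,r\}$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^S$, let $X_S(\theta)$ be the matrix whose $j$th column is
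$$
x_j\cos\theta_j+y_j\sin\theta_j\ \text{ if }j\in S,\qquad x_j\ \text{ if }j\notin S. \tag{5}
$$
We call a closed, sign-invariant set *blocking* if it meets the torus $\{X_S(\theta)\}_\theta$ for all $X$, all $Y$, and all $S$ with $|S|=k$.

**Lemma 1.** *If $\Phi:\mathbb R^{m\times r}\to\mathbb R^{r^\star\times r}$ is continuous and commutes with sign changes of the columns, then $\{\Xi:\operatorname{rank}\Phi(\Xi)<r^\star\}$ is blocking.*

*Proof:* See Appendix A. ∎

**Proposition 2.** *The exceptional set of every algorithm is blocking.*

*Proof:* Suppose that a torus (5) with $|S|=k$ lies in the region of attraction. By compactness, there is a time $t$ at which $\|\mathcal A_t\mathcal A_t^T-M_+\|_2<\lambda_{r^\star}$ on the entire torus. The map $\Phi:=V_1^T\mathcal A_t$ then satisfies $\Phi\Phi^T\succ0$ on the torus, which contradicts Lemma 1. ∎

## IV. Main result: a universal bound on the margin

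Our main result bounds the entire distribution of the margin in terms of the two ranks alone.

**Theorem 1.** *Let $E_{r^\star},\dots,E_r$ be independent exponential random variables with mean one, and let*
$$
W:=\sqrt{\frac\pi2}\ \sum_{i=r^\star}^{r}\frac{E_i}{\sqrt i}.
$$
*The distance $\rho$ from $\Xi$ to any blocking set satisfies*
$$
\mathbb P(\rho\le\epsilon)\ \ge\ \mathbb P(W\le\epsilon)\qquad\text{for all }\epsilon\ge0.
$$
*In particular, this holds for the margin of every algorithm, for all $m$, $n$, and $M$.*

*Proof:* See Appendix B. ∎

Combining Theorem 1 with Proposition 1 allows us to compare any algorithm with gradient flow.

**Corollary 1.** *Every algorithm satisfies $\mathbb E\rho\le\sqrt{2\pi}\,\Delta$ and*
$$
q(\delta)\le\sqrt{8\pi}\,(2\delta)^{1/k}\Delta\le14\,q_{\rm gf}(\delta)\qquad\text{for all }0<\delta\le\tfrac12. \tag{6}
$$
*Moreover,*
$$
\liminf_{\epsilon\to0}\frac{\mathbb P(\rho\le\epsilon)}{\epsilon^k}\ge c_0:=\frac1{k!}\prod_{i=r^\star}^r\sqrt{\frac{2i}\pi}, \tag{7}
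$$
$$
\limsup_{\delta\to0}\frac{q(\delta)}{q_{\rm gf}(\delta)}\le\Big(\frac{c_{\rm gf}}{c_0}\Big)^{1/k}\le\sqrt{\frac\pi2}. \tag{8}
$$

*Proof:* See Appendix B. ∎

For example, an expected margin of order one requires at least of order $\sqrt{r^\star}$ excess columns as $r^\star$ grows, whatever the algorithm. Gradient flow attains such a margin with this many columns.

The next theorem shows that the gain allowed by (8) can be realized.

**Theorem 2.** *Let $r=r^\star\ge2$ and $m=n\ge r+2$. There is a real-analytic map $T:\mathbb R^{n\times r}\to\mathbb R^{n\times r}$ with the following properties.*

1. *$T$ fixes every optimal solution, and $T(XR)=T(X)R$ for every orthogonal $R$.*
2. *Under the iteration $X(t+1)=T(X(t))$ with $X(0)=\Xi$, the matrix $X(t)X^T(t)$ converges exponentially to $M_+$ throughout the region of attraction.*
3. *The margin of this iteration satisfies*
$$
\lim_{\epsilon\to0}\frac{\mathbb P(\rho\le\epsilon)}{\epsilon}\le\sqrt{\frac{2r}\pi}\,\sqrt{\frac{n-r}{n-r-1}}. \tag{9}
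$$

*Proof:* See Appendix C. ∎

For $r=r^\star$, we have $c_0=\sqrt{2r/\pi}$ and $c_{\rm gf}=\mu_r$. Thus (7) and (9) match as $n\to\infty$ for each fixed $r\ge2$, and gradient flow is strictly suboptimal for large $n$. When both $r$ and $n-r$ tend to infinity, the limit of $q(\delta)/q_{\rm gf}(\delta)$ as $\delta\to0$ approaches $\sqrt{\pi/2}$. The last constant in (8) therefore cannot be reduced.

*Remark 1:* The map $T$ uses the eigenvalue decomposition of $M$. It certifies that the bound is sharp and is not proposed as a practical method.

*Remark 2:* The objective function plays no role in Theorem 1, so the theorem also covers algorithms that recover $M_+$ from linear measurements. It further applies to factorizations $U_1U_2^T$ of a rectangular matrix of rank $r^\star$, with sign changes acting on both factors. In the proof of Proposition 2, one takes $\Phi=V_1^TU_1$, where $V_1$ contains the left singular vectors of the target.

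Section IV-A presents the inequality behind Theorem 1, and Section IV-B derives a lower bound on convergence time.

### A. A cascade of inequalities

Let $\mathcal B$ be blocking, and let $X$ and $Y$ in (5) be independent standard Gaussian matrices. We introduce the variables
$$
\rho_S:=\min_\theta\ \operatorname{dist}(X_S(\theta),\mathcal B).
$$
Let $\rho^{(i)}$ denote $\rho_S$ for an independent, uniformly random set $S$ of size $i$. Then $\rho^{(0)}$ has the distribution of $\rho$, and $\rho^{(k)}=0$.

Let $\mathcal F$ be the class of bounded nondecreasing $C^1$ functions on $\mathbb R$ with bounded derivative.

**Lemma 2.** *For $0\le i<k$, let $a_i:=\sqrt{\pi/(2(r-i))}$. Every $\phi\in\mathcal F$ satisfies*
$$
\mathbb E\big[\phi(\rho^{(i)})-a_i\,\phi'(\rho^{(i)})\big]\le\mathbb E\,\phi(\rho^{(i+1)}).
$$

*Proof:* See Appendix B. ∎

The lemma rests on the fact that minimizing over the columns in $S$ leaves a $1$-Lipschitz function of the other columns. A new random column therefore carries, on average, a gradient of norm at most $1/\sqrt{r-i}$.

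In terms of the distribution functions $G_i$ of $\rho^{(i)}$, Lemma 2 is the weak form of
$$
a_i\,G_i'+G_i\ \ge\ G_{i+1},\qquad G_k=\text{unit step}.
$$
Theorem 1 thus says that the distribution function of the margin lies above the step response of the cascade $\prod_{i<k}(1+a_is)^{-1}$ of first-order lags.

### B. Convergence time

We say that an algorithm has *acquired the signal* at time $t$ if $\sigma_{\min}^2(Z_1(t))>\lambda_{r^\star}/2$. This is necessary for $\|X(t)X^T(t)-M_+\|_2<\lambda_{r^\star}/2$.

To rule out a mere rescaling of time, we limit how quickly trajectories can separate. We assume that $\mathcal A_t$ is $\alpha\mathrm e^{Lt}$-Lipschitz in the Frobenius norm. Flow (1) with $X(0)=\alpha\Xi$ has this property with $L=\lambda_1$, because $\|XX^T\|_F^2$ is a convex function of $X$.

**Corollary 2.** *Let $0<\delta\le1/2$ and*
$$
\ell:=\log\frac{\sqrt{\lambda_{r^\star}}}{\alpha\,\Delta}+\frac1k\log\frac1{2\delta}.
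$$
*If $\mathcal A_t$ is $\alpha\mathrm e^{Lt}$-Lipschitz and has acquired the signal at time $t$ with probability greater than $1-\delta$, then $Lt\ge\ell-2$. For all sufficiently small $\alpha$, gradient flow achieves this probability at $t=(\ell+2)/\lambda_{r^\star}$.*

*Proof:* See Appendix B. ∎

When $\lambda_1=\lambda_{r^\star}$ and $\alpha$ is small, no system with $L=\lambda_1$ can save more than $4/\lambda_1$ units of time over gradient flow. For a general target, the two bounds also differ by the condition number $\lambda_1/\lambda_{r^\star}$.

## V. A numerical example

We evaluate the constants for $n=10$ and $r^\star=4$, the dimensions used in the experiments of [1].

For $r=4$, the limit of $\mathbb P(\rho\le\epsilon)/\epsilon$ for gradient flow is $\mu_4\approx1.880$. Theorem 2 provides an iteration for which it is below $1.749$, and no algorithm can go below $\sqrt{8/\pi}\approx1.596$.

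For $r=8$, we have $k=5$, $c_{\rm gf}\approx0.548$, and $c_0\approx0.221$. By (8), no algorithm can enlarge the margin of gradient flow by more than $20\%$ as $\delta\to0$.

## VI. Concluding remarks

We have shown that every continuous algorithm that respects the sign symmetry of the columns has an exceptional set, and that a Gaussian initialization lies as close to this set as it does for gradient flow, up to a universal constant. At high confidence, the supremum of the possible gain over all problem sizes is exactly $\sqrt{\pi/2}$. In contrast to the $1/t$ rate, the alignment condition of [1] thus leaves only a constant factor to be gained by changing the algorithm.

Three questions remain open. We have not determined the best constant in (7) for $r>r^\star\ge2$; it lies between $c_0$ and $c_{\rm gf}$. The constant $14$ in (6) has not been optimized. Finally, we do not know whether a practical method can realize the gain in Theorem 2.

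## Appendix

### A. Proof of Lemma 1

We use the following form of the Borsuk–Ulam theorem [13, Theorem 2.1]. Let a finite group act smoothly and freely on a compact connected manifold of dimension $r$ without boundary, and by linear isometries on $\mathbb R^r$. Suppose that some smooth equivariant map from the manifold to $\mathbb R^r$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map has a zero.

The set in Lemma 1 is closed and sign-invariant, so it remains to show that it meets each torus. After relabeling the columns, we may take $S=\{1,\dots,k\}$. Assume first that $r^\star\ge2$. For a unit vector $v\in\mathbb R^{r^\star}$, define
$$
g(\theta,v):=\Phi(X_S(\theta))^Tv\in\mathbb R^r.
$$
The domain of $g$ is a compact connected manifold of dimension $k+r^\star-1=r$. The shifts $\theta_j\mapsto\theta_j+\pi$ and the map $v\mapsto-v$ generate a free action of $\mathbb Z_2^{k+1}$ on it. The $j$th shift negates the $j$th column of $X_S(\theta)$, and hence the $j$th coordinate of $g$. The map $v\mapsto-v$ negates $g$.

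The smooth map
$$
g_0(\theta,v):=(v_1\sin\theta_1,\dots,v_1\sin\theta_k,\,v_2,\dots,v_{r^\star})
$$
has the same symmetries. It vanishes exactly when $v=\pm(1,0,\dots,0)$ and $\theta\in\{0,\pi\}^k$, and these points form one orbit. At each of them, the Jacobian in the coordinates $(\theta,v_2,\dots,v_{r^\star})$ is diagonal with entries $\pm1$. Therefore $g$ has a zero, at which $\Phi(X_S(\theta))$ has rank less than $r^\star$.

For $r^\star=1$, we fix $v=1$ and apply the same argument to the torus with the group $\mathbb Z_2^k$. ∎

### B. Bounds for arbitrary algorithms

*1) Proof of Lemma 2:* Fix $S$ with $|S|=i$. For each $\theta$, the function $\operatorname{dist}(X_S(\theta),\mathcal B)$ is $1$-Lipschitz in the columns $(x_j)_{j\notin S}$ jointly, is even in each of them, and does not depend on $(y_j)_{j\notin S}$. The minimum $\rho_S=\rho_S(X,Y)$ inherits these three properties. By Rademacher's theorem, it is almost surely differentiable in these columns, and its partial gradients satisfy $\sum_{j\notin S}\|\nabla_j\rho_S\|^2\le1$. The Cauchy–Schwarz inequality gives
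$$
\frac1{r-i}\sum_{j\notin S}\|\nabla_j\rho_S\|\le\frac1{\sqrt{r-i}}. \tag{10}
$$

Fix $j\notin S$. Let $X^\tau$ be obtained from $X$ by replacing $x_j$ with $x_j\cos\tau+y_j\sin\tau$, and set
$$
u(\tau):=\phi\big(\rho_S(X^\tau,Y)\big).
$$
This function is Lipschitz, and it has period $\pi$ because $\rho_S$ is even in the $j$th column. We have $u(0)=\phi(\rho_S)$ and, since $\phi$ is nondecreasing, $\min u=\phi(\rho_{S\cup\{j\}})$. Over one period, $u$ descends from $u(0)$ to its minimum and returns. Hence
$$
2\big(\phi(\rho_S)-\phi(\rho_{S\cup\{j\}})\big)\le\int_0^\pi|u'(\tau)|\,\mathrm d\tau. \tag{11}
$$

For fixed $\tau$, the pair $(X^\tau,(y_l)_{l\in S})$ has the same distribution as $(X,(y_l)_{l\in S})$. The velocity $-x_j\sin\tau+y_j\cos\tau$ is a standard Gaussian vector that is independent of this pair. The chain rule therefore applies almost surely, and
$$
\mathbb E|u'(\tau)|=\sqrt{2/\pi}\ \mathbb E\big[\phi'(\rho_S)\,\|\nabla_j\rho_S\|\big].
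$$
Taking expectations in (11) yields
$$
\mathbb E\,\phi(\rho_S)-\mathbb E\,\phi(\rho_{S\cup\{j\}})\le\sqrt{\pi/2}\ \mathbb E\big[\phi'(\rho_S)\,\|\nabla_j\rho_S\|\big].
$$
We average over $j\notin S$. By (10) and $\phi'\ge0$, the averaged right-hand side is at most $a_i\,\mathbb E\,\phi'(\rho_S)$. Finally, we average over $S$ and note that $S\cup\{j\}$ is then uniformly distributed over the sets of size $i+1$. ∎

*2) Proof of Theorem 1:* Given $\psi_0\in\mathcal F$, define
$$
\psi_{i+1}(x):=\int_0^\infty\psi_i(x+a_is)\,\mathrm e^{-s}\,\mathrm ds,\qquad i=0,\dots,k-1.
$$
Each $\psi_{i+1}$ belongs to $\mathcal F$, and integration by parts gives $\psi_{i+1}-a_i\psi_{i+1}'=\psi_i$. Lemma 2 with $\phi=\psi_{i+1}$ thus reads
$$
\mathbb E\,\psi_i(\rho^{(i)})\le\mathbb E\,\psi_{i+1}(\rho^{(i+1)}).
$$
Since the set is blocking, $\rho^{(k)}=0$. Chaining these inequalities, we obtain
$$
\mathbb E\,\psi_0(\rho)\le\psi_k(0)=\mathbb E\,\psi_0(W).
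$$
Letting $\psi_0$ increase to the indicator of $(\epsilon,\infty)$ gives $\mathbb P(\rho>\epsilon)\le\mathbb P(W>\epsilon)$. The statement about algorithms follows from Proposition 2. ∎

*3) Proof of Corollary 1:* Since $\sum_{i=r^\star}^ri^{-1/2}\le\int_{r^\star-1}^rx^{-1/2}\,\mathrm dx=2\Delta$, we have $\mathbb E\rho\le\mathbb EW\le\sqrt{2\pi}\,\Delta$. A change of variables gives
$$
\frac{\mathbb P(W\le\epsilon)}{\epsilon^k}=\frac1{a_0\cdots a_{k-1}}\int_{x\ge0,\ \sum_i x_i\le1}\exp\Big(-\epsilon\sum_{i<k}\frac{x_i}{a_i}\Big)\,\mathrm dx.
$$
This ratio is nonincreasing in $\epsilon$ and tends to $c_0$ as $\epsilon\to0$, which proves (7).

By Markov's inequality, $\mathbb P(W\le\sqrt{8\pi}\,\Delta)\ge1/2$. Monotonicity of the ratio then implies
$$
\mathbb P\big(W\le\sqrt{8\pi}\,(2\delta)^{1/k}\Delta\big)\ge\delta\qquad\text{for }0<\delta\le\tfrac12. \tag{12}
$$
This proves the first inequality in (6). On the other hand, (4) gives
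$$
q_{\rm gf}(\delta)\ge(\delta/c_{\rm gf})^{1/k}\ge(2\delta)^{1/k}\Delta/\mathrm e.
$$
The second inequality in (6) follows because $\mathrm e\sqrt{8\pi}<14$. Finally, (7) implies $q(\delta)\le(1+o(1))(\delta/c_0)^{1/k}$ as $\delta\to0$. Together with $\mu_i\le\sqrt i$, this proves (8). ∎

*4) Proof of Corollary 2:* Let $\rho$ be the distance from $\Xi$ to the set on which $V_1^T\mathcal A_t$ has rank less than $r^\star$. This set is blocking by Lemma 1, and the Lipschitz property gives $\sigma_{\min}(Z_1(t))\le\alpha\mathrm e^{Lt}\rho$. By Theorem 1 and (12), with probability at least $\delta$,
$$
\sigma_{\min}(Z_1(t))\le\alpha\mathrm e^{Lt}\sqrt{8\pi}\,(2\delta)^{1/k}\Delta=\sqrt{8\pi\lambda_{r^\star}}\ \mathrm e^{Lt-\ell}.
$$
If the signal has been acquired with probability greater than $1-\delta$, the right-hand side must exceed $\sqrt{\lambda_{r^\star}/2}$. Hence $Lt>\ell-\log\sqrt{16\pi}>\ell-2$.

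For gradient flow, let $t=(\ell+2)/\lambda_{r^\star}$, which is positive for small $\alpha$, and let $\zeta:=1+2t\alpha^2\|V_2^T\Xi\|_2^2$. If the signal has not been acquired, then (3) implies
$$
\sigma_{\min}(V_1^T\Xi)\le\mathrm e^{-2}(2\delta)^{1/k}\Delta\sqrt\zeta.
$$
The matrices $V_1^T\Xi$ and $V_2^T\Xi$ are independent. By (4), this event has probability at most $\delta\,\mathrm e^{-k}\,\mathbb E\,\zeta^{k/2}$. As $\alpha\to0$, we have $t\alpha^2\to0$ and thus $\mathbb E\,\zeta^{k/2}\to1$. The probability is therefore less than $\delta$ for all small $\alpha$. ∎

### C. Proof of Theorem 2

We work in the coordinates $Z=V^TX$, which preserve distances and the Gaussian distribution. The exceptional set of gradient flow is the zero set of the single minor $\det Z_1$. We replace this minor with a combination of all maximal minors,
$$
F(Z):=\sum_{|I|=r}\omega_I\det Z[I],
$$
where $Z[I]$ consists of the rows indexed by $I\subseteq\{1,\dots,n\}$. We write $I_0:=\{1,\dots,r\}$.

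**Lemma 3.** *For $n\ge r+2$, there are coefficients $\omega_I$ with $\omega_{I_0}\ne0$ such that*
$$
\lim_{\epsilon\to0}\frac1\epsilon\,\mathbb P\big(\operatorname{dist}(\Xi,F^{-1}(0))\le\epsilon\big)\le\sqrt{\frac{2r}\pi}\,\sqrt{\frac{n-r}{n-r-1}}.
$$

*Proof:* Let the $\omega_I$ be independent standard Gaussian variables. Let $N:=nr$, let $\gamma$ be the standard Gaussian density on $\mathbb R^{n\times r}$, and let $\mathcal N$ be the set of matrices of rank less than $r$. This is an algebraic set of codimension $n-r+1\ge3$. The map $(\omega,Z)\mapsto F(Z)$ is a submersion for $Z\notin\mathcal N$. By Sard's theorem, $0$ is almost surely a regular value of $F$ outside $\mathcal N$.

We first show that, for each such $\omega$, the limit in the lemma exists and equals
$$
\beta(\omega):=2\int_{F^{-1}(0)\setminus\mathcal N}\gamma\ \mathrm d\mathcal H^{N-1},
$$
where $\mathcal H^{N-1}$ is surface measure. Inside the ball of radius $1/\eta$ and outside the $\eta$-neighborhood of $\mathcal N$, this is the tube formula for a smooth hypersurface.

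For the remaining region we use the following bound [18]. The $\epsilon$-neighborhood of a real algebraic set of codimension at least $j$ meets any ball of radius $R\ge\epsilon$ in volume $O(\epsilon^jR^{N-j})$, with a constant that depends only on $N$ and the degree. In each unit ball, the $\eta$-neighborhood of $\mathcal N$ is therefore covered by $O(\eta^{2-N})$ balls of radius $\eta$. Each of these contains volume $O(\epsilon\eta^{N-1})$ of the $\epsilon$-neighborhood of $F^{-1}(0)$. Every unit ball contains volume $O(\epsilon)$ of that neighborhood, which handles the exterior of the large ball. After weighting by $\gamma$, the remaining region contributes $O(\epsilon\eta)$. Letting $\epsilon\to0$ and then $\eta\to0$ proves the claim.

We next bound the mean of $\beta$. By the Cauchy–Binet formula, $F$ is a centered Gaussian field with covariance $\det(Z^TZ')$. The Kac–Rice formula [19, Ch. 6], applied on the complement of $\mathcal N$, gives
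$$
\mathbb E\,\beta=2\int\frac{\mathbb E\big[\,\|\nabla F(Z)\|_F\ \big|\ F(Z)=0\,\big]}{\sqrt{2\pi\det(Z^TZ)}}\ \gamma(Z)\,\mathrm dZ. \tag{13}
$$
The covariance is invariant under orthogonal transformations on both sides. To evaluate the integrand, we may thus assume that $Z[I_0]=\operatorname{diag}(s_1,\dots,s_r)$ with $s_j>0$ and that the other rows vanish.

At this point $F(Z)=\omega_{I_0}s_1\cdots s_r$, so conditioning on $F(Z)=0$ sets $\omega_{I_0}=0$. The derivatives $\partial F/\partial Z_{ij}$ with $i\le r$ are multiples of $\omega_{I_0}$. For $i>r$,
$$
\frac{\partial F}{\partial Z_{ij}}=\pm\,\omega_{(I_0\setminus\{j\})\cup\{i\}}\,\frac{s_1\cdots s_r}{s_j}.
$$
Consequently,
$$
\mathbb E\big[\,\|\nabla F(Z)\|_F^2\ \big|\ F(Z)=0\,\big]=(n-r)\det(Z^TZ)\operatorname{trace}\big((Z^TZ)^{-1}\big).
$$
We substitute this into (13) and apply Jensen's inequality. The inverse Wishart mean $\mathbb E\,(\Xi^T\Xi)^{-1}=I/(n-r-1)$ then yields
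$$
\mathbb E\,\beta\le\sqrt{\frac2\pi}\,\sqrt{\frac{(n-r)\,r}{n-r-1}}.
$$
With positive probability $\beta$ is at most its mean, and almost surely $\omega_{I_0}\ne0$. This completes the proof. ∎

*1) The map $T$:* Fix coefficients as in Lemma 3. Let $A:=\Lambda_1^{-1/2}Z_1\in\mathbb R^{r\times r}$, so that the optimal solutions are given by orthogonal $A$ and $Z_2=0$. Since $\omega_{I_0}\ne0$, we can multiply $F$ by a nonzero constant so that $F(Z)=\det A$ whenever $Z_2=0$.

Let $\hat A$ consist of the first $r-1$ rows of $A$, and let $c\in\mathbb R^r$ be the vector of cofactors of the last row. Then $\hat Ac=0$ and $\|c\|^2=\det(\hat A\hat A^T)$. We define $T$ by
$$
\Phi:=\begin{bmatrix}\hat A\\ F(Z)\,c^T\end{bmatrix},\qquad A^+:=\sqrt2\,(I+\Phi\Phi^T)^{-1/2}\Phi,\qquad Z_2^+:=0,
$$
where the superscript $+$ denotes the next iterate. This map is real-analytic.

If $Z$ is replaced by $ZR$ with $R$ orthogonal, then $F$ becomes $(\det R)F$ and $c^T$ becomes $(\det R)\,c^TR$. Hence $\Phi$ becomes $\Phi R$ and $A^+$ becomes $A^+R$. At an optimal solution, $(\det A)\,c^T$ is the last row of $A$, so $A^+=\Phi=A$. This proves the first property.

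*2) Convergence:* If $F(Z)\,c=0$, the last row of $A^+$ vanishes. Since $F=\det A$ from then on, this row remains zero and the iteration does not recover $M_+$.

If $F(Z)\,c\ne0$, then $\Phi\Phi^T=\operatorname{diag}(\hat A\hat A^T,\,F^2\|c\|^2)$ is positive definite, and
$$
(A^+A^{+T})^{-1}=\tfrac12\big(I+(\Phi\Phi^T)^{-1}\big).
$$
After one step, we can therefore write $(AA^T)^{-1}=\operatorname{diag}(H,h)$ with $H\succ0$ and $h>0$. From then on, $F^2\|c\|^2=1/(h\,(\det H)^2)$, and the iteration becomes
$$
H^+=\tfrac12(I+H),\qquad h^+=\tfrac12\big(1+(\det H)^2\,h\big).
$$
The first equation gives $H\to I$ exponentially. The coefficient of $h$ in the second equation then tends to $1/2$ exponentially, so $h\to1$ exponentially as well. Both limits are locally uniform in the initial condition. This proves the second property and shows that
$$
\mathcal B=F^{-1}(0)\ \cup\ \{\operatorname{rank}\hat A<r-1\}.
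$$

*3) The margin:* The second set in this union consists of the matrices $Z$ whose first $r-1$ rows are dependent. Its distance from a Gaussian seed is the smallest singular value of an $(r-1)\times r$ Gaussian matrix. By Proposition 1 with $k=2$, this distance is at most $\epsilon$ with probability $O(\epsilon^2)$. Lemma 3 now yields (9). ∎
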